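\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Var}{\mathop{\bf Var}}
\newcommand{\Cov}{\mathop{\bf Cov}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\bin}{{\rm bin}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{An asymptotically optimal goodness-of-fit test for Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The words of a text are drawn independently from an infinite dictionary, and their true ranks are not observed. We look for a single test of Zipf's law with exponent $1/\theta$ that detects every alternative which a test designed for that alternative detects from $n$ words, with the same error probabilities. We prove that the shortest text for which such a test exists has length $(C+o(1))\,n^{(5\theta+2)/(4\theta+2)}$. We identify the constant $C$ and construct the test. No restriction is placed on the alternatives, and the answer is the same when $\theta$ is unknown. A test based on Heaps' law alone does not have this property at any length.
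\end{abstract}

\section{Introduction}

Consider a text whose words are drawn independently from a countable dictionary, and let $p_1\ge p_2\ge\ldots$ be the probabilities of the words. We test the hypothesis $p=q$, where $q$ is a strictly decreasing probability distribution with
\begin{equation}\label{zipf}
q_i-q_{i+1}\sim (c/\theta)\, i^{-1-1/\theta},\qquad 0<\theta<1,\quad c>0 .
\end{equation}
Thus $q_i\sim ci^{-1/\theta}$. The main examples are Zipf's law $q_i=ci^{-1/\theta}$ and the Zipf--Mandelbrot law $q_i=c(i+v)^{-1/\theta}$.

The ranks are not observed. So a {\em test} is a possibly randomized function of the partition of the positions of the text into classes occupied by the same word. Let $R_{n,k}$ be the number of words that occur at least $k$ times in the first $n$ positions. The {\em spectrum} $(R_{n,k})_{k\ge1}$ is a sufficient statistic, and $R_n=R_{n,1}$ is the size of the vocabulary.

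Bahadur (1960) and Karlin (1967) showed that Zipf's law implies Heaps' law: $R_n$ grows like $n^\theta$. Chebunin and Kovalevskii (2016) proved a functional central limit theorem for the spectrum. Altmann and Gerlach (2016) criticized the tests of Zipf's law then in use. Chebunin and Kovalevskii (2017) built a test from the deviations of $R_1,\ldots,R_n$ from a power function and found its limiting null distribution. Their work leaves open which departures from Zipf's law can be detected, and which test is best.

When the ranks are observed, there are tests of fit for the zeta distribution (Ebner and Hlubinka, 2025) and minimax rates in a chosen metric (Balakrishnan and Wasserman, 2019). Acharya et al.\ (2011, 2012) proposed a criterion that needs no metric: a single test should detect everything that a test designed for the given alternative detects from $n$ observations. For the two-sample problem they placed the necessary sample size between $n^{7/6}$ and $n^{3/2}$, up to logarithms. Blanc, Canonne and Waingarten (2025) proved that $n$ times a power of $\log n$ is enough when the null distribution is uniform on a finite set.

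We solve this problem for Zipf's law. For error probabilities $\alpha$ and $\beta$, the necessary and sufficient length of the text is
\[
N^*(n)\sim \frac{\sqrt{2J}}{u_\alpha+u_\beta}\; n^{(5\theta+2)/(4\theta+2)} .
\]
Here $u_\alpha$, $u_\beta$ are normal quantiles, and $J$ is expressed through the Fisher information of a randomly perturbed lattice. To our knowledge neither the exponent nor the constant was known.

The exponent has a simple meaning. Up to a logarithm, a text of $n$ words ranks the first $d=n^{\theta/(2\theta+1)}$ words correctly (Dyer and Owen, 2012). Not knowing the direction of a deviation in $d$ dimensions costs a factor $\sqrt d$, as in Acharya et al.\ (2012). The work lies in measuring the information in words whose order is partly lost, and in showing that the remaining words, of which there are about $n^\theta$, add nothing to the cost.

Quadratic tests and priors of the kind used here are standard in Gaussian testing (Ingster and Suslina, 2003). For rare words we build on moment matching (Valiant, 2011; Han, Jiao and Weissman, 2018) and on writing the likelihood as a permanent (Han and Niles-Weed, 2024). We combine these ideas with a theorem of Barvinok (2016), which allows us to give words complex probabilities.

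Section 2 defines the alternatives and the constant $J$. Section 3 treats a known exponent and Section 4 an unknown one. Section 5 contains the proofs.

\section{Alternatives and information}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\Phi$ be the standard normal distribution function, $\Phi(u_\alpha)=1-\alpha$, and $u=u_\alpha+u_\beta$.

Let $\cA_n=\cA_n(q)$ be the set of all distributions $p$ for which some test on $n$ words has size at most $\alpha$ under $q$ and power at least $1-\beta$ under $p$. This test may depend on $p$. Let $N^*(n)$ be the least $N$ for which one test on $N$ words has size at most $\alpha$ and power at least $1-\beta$ under every $p\in\cA_n$.

\medskip
{\bf Example 2.1} Let $p=(q_1+\varepsilon,q_2-\varepsilon,q_3,\ldots)$ with $\varepsilon=C/\sqrt n$. For large $C$, the largest count shows that $p\in\cA_n$. Couple the two texts so that at each position they differ with probability $\varepsilon$, and only by word 1 replacing word 2. If they agree until both words have appeared, their sequences $(R_j)_{j\ge1}$ coincide. This has probability $1-O(\varepsilon)$. Hence any test of size $\alpha$ based on $(R_j)_{j\ge1}$ has power at most $\alpha+O(n^{-1/2})$ under $p$, however long the text is.

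\medskip
Let $\xi_1,\ldots,\xi_b$ be independent standard normal variables and $a>0$. Let $\widehat\xi$ be the conditional expectation of the vector $\xi$ given the unordered set $\{\xi_j-aj:\ 1\le j\le b\}$. Put $F_b(a)=\Cov\widehat\xi$. This is the Fisher information about the $b$ means that remains when the labels of the points are erased. As a quadratic form, $0\le F_b(a)\le\Id$.

\medskip
{\bf Theorem 2.1} The limit
\[
\tau(a)=\lim_{b\to\infty}\frac1b\tr F_b(a)^2=\inf_b\frac1b\tr F_b(a)^2
\]
exists. Moreover $\tau(a)\le\min(1,Ca^{4/5})$, and $\tau(a)\to1$ as $a\to\infty$.

\medskip
Put $\gamma=2\theta/(2\theta+1)<2/3$ and
\begin{equation}\label{J}
J=\int_0^\infty\tau\Big(\frac{\sqrt c}{\theta}\,x^{-1/\gamma}\Big)dx
=\gamma\Big(\frac{\sqrt c}{\theta}\Big)^{\gamma}\int_0^\infty\frac{\tau(a)}{a^{1+\gamma}}\,da .
\end{equation}
By Theorem 2.1, $J$ is finite, positive and smooth in $(\theta,c)$.

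\section{Optimal test for a known exponent}

With probability tending to 1, a text of length $N$ contains a text of Poisson length with mean $N-N^{2/3}$, and is contained in one with mean $N+N^{2/3}$. Such changes of $N$ or $n$ affect none of the limits below. We therefore describe the test for words that arrive at the jumps of a rate-1 Poisson process during time $N$.

Put
\[
\ell=\log n,\qquad d=n^{\gamma/2},\qquad m=n\ell^9,\qquad a_i=\sqrt{n/q_i}\,(q_i-q_{i+1}).
\]
Let $d_0$ and $I$ be the largest powers of 2 not exceeding $d$ and $d\ell^{50}$. The test has two fixed parameters $A,b\ge2$, both powers of 2. Split the ranks $1,\ldots,I$ into blocks $B$ of consecutive ranks, and define a block diagonal matrix $Q$ as follows.

\begin{itemize}
\item Each rank $i\le d_0/A$ is a {\em single} block, with $Q_B=1$.
\item The ranks $d_0/A<i\le Ad_0$ form {\em critical} blocks of size $b$. Here $Q_B=F_b(a_i)+A^{-2}\Id$, where $i$ is the first rank of $B$.
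\item For $A\le 2^j<I/d_0$, the ranks $2^jd_0<i\le2^{j+1}d_0$ form {\em crowded} blocks of size $2^{\lceil6j/5\rceil}$. Here $Q_B=A^{1/20}(P+2^{-3j/5}\Id)$, where $P$ is the orthogonal projection on constant vectors.
\end{itemize}

Let $Y_{(1)}\ge Y_{(2)}\ge\ldots$ be the counts of the words, completed by zeros. The main statistic is
\[
W=\frac{\langle V,QV\rangle-\tr Q}{\sqrt{2\tr Q^2}},\qquad
V_i=\frac{Y_{(i)}-Nq_i}{\sqrt{Nq_i}},\quad i\le I .
\]
Now delete the $I$ most frequent words, and take $\nu=[N/m]$ disjoint time intervals of length $m$. Let $R^{(s)}_k$ be the number of remaining words that occur at least $k$ times in the $s$-th interval. Put
\[
T^{(s)}_k=\Big(\frac km\Big)^{\theta/2}\Big(R^{(s)}_k-\sum_{i>I}\Prob(\Poi(mq_i)\ge k)\Big),\qquad
U=\frac{\sum_{s\ne s'}\langle T^{(s)},T^{(s')}\rangle}{\nu(\nu-1)} .
\]
The test rejects the hypothesis if at least one of the following holds:
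\begin{enumerate}
\item $\sup_i|\sqrt{Y_{(i)}}-\sqrt{Nq_i}|>2\ell$, or the text has more than $\ell N^\theta$ different words;
\item $W>u_\alpha$;
\item $U>1/2$.
\end{enumerate}
The powers of $\ell$ are chosen to keep the proofs short and are not tuned for finite samples.

\medskip
{\bf Theorem 3.1} Let $N/n^{1+\gamma/4}\to\omega\in(0,\infty)$ and $\varepsilon>0$. The parameters $A$ and $b$ can be chosen so that the following holds.

(i) The probability of rejection tends to $\alpha$ under $q$, and uniformly under all $p$ with $N\sum_i(p_i-q_i)^2/q_i\le\ell^2$.

(ii) For all large $n$ and all $p\in\cA_n$, the probability of rejection is at least
\[
\Phi\big(\omega u^2/\sqrt{2J}-u_\alpha\big)-\varepsilon .
\]

{\bf Theorem 3.2} Let $N/n^{1+\gamma/4}\to\omega\in(0,\infty)$. For any tests of size at most $\alpha$ on $N$ words,
\[
\limsup_{n\to\infty}\ \inf_{p\in\cA_n}\Prob_p(\mbox{rejection})\le\Phi\big(\omega u^2/\sqrt{2J}-u_\alpha\big).
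\]

The right side equals $1-\beta$ for $\omega=\sqrt{2J}/u$. An arbitrarily small increase of the threshold in rule 2 makes the size less than $\alpha$. This gives the main result.

\medskip
{\bf Corollary 3.1} Under (\ref{zipf}), $N^*(n)\sim u^{-1}\sqrt{2J}\;n^{(5\theta+2)/(4\theta+2)}$.

\section{Optimal test for an unknown exponent}

Let $q^\vartheta_i=c(\vartheta)(i+v)^{-1/\theta}$, where $\vartheta=(\theta,v)$ belongs to a compact set $\Theta\subset(0,1)\times(-1,\infty)$. The hypothesis is now that $p=q^\vartheta$ for some $\vartheta\in\Theta$. Inverting Corollary 3.1, put
\[
n(\vartheta)=\Big(\frac{uN}{\sqrt{2J(\vartheta)}}\Big)^{(4\theta+2)/(5\theta+2)},\qquad
\mathcal B_N(s)=\bigcap_{\vartheta\in\Theta}\cA_{[sn(\vartheta)]}(q^\vartheta).
\]
Take the three largest relative frequencies among the first $[N/\log N]$ words. Let $\widehat\vartheta\in\Theta$ minimize their distance from $(q^\vartheta_1,q^\vartheta_2,q^\vartheta_3)$. Apply the test of Section 3, with $q=q^{\widehat\vartheta}$ and $n=[sn(\widehat\vartheta)]$, to the rest of the text.

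\medskip
{\bf Theorem 4.1} Let $0<s<1$. For suitable $A$, $b$ and threshold in rule 2, and all large $N$, this test has size at most $\alpha$ under every $q^\vartheta$ and power at least $1-\beta$ under every $p\in\mathcal B_N(s)$. If $s>1$, then for large $N$ no test on $N$ words has both properties.

\section{Proofs}

Throughout, $n$ is large and $K=N/n\sim\omega\sqrt d$. Constants $C$ depend only on $q,\alpha,\beta,\omega$, unless they carry a subscript. Distances between laws are in total variation. We use three standard facts.

First, let $\pi_k(x)=e^{-x}x^k/k!$, and let $Y$ be Poisson with mean $x$. Chernoff's bound and the identity $k\pi_k(x)=x\pi_{k-1}(x)$ give, for $s,k\ge1$,
\begin{equation}\label{tail}
\begin{gathered}
\Prob(|\sqrt Y-\sqrt x|\ge s)\le2\min\big(e^{-s^2},\,xe^{-(s-1)^2}\big),\\
\pi_k(x)\le k^{-1/2}e^{-(\sqrt k-\sqrt x)^2}.
\end{gathered}
\end{equation}

Second, we have the Charlier expansion
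\begin{equation}\label{charlier}
\frac{\pi_Y(x+g\sqrt x)}{\pi_Y(x)}=\sum_{j\ge0}\frac{g^j}{j!}H_j,\qquad \E H_jH_k=j!\,\delta_{jk},
\end{equation}
where $H_1=(Y-x)/\sqrt x$ and $H_2=H_1^2-Y/x$. For independent counts and a vector $g$, the part of degree $j$ of the likelihood ratio has second moment $|g|^{2j}/j!$. The whole ratio has second moment $e^{|g|^2}$.

Third, let a likelihood ratio have the form $\prod_B(1+s_B+r_B)$, where the pairs $(s_B,r_B)$ are independent and centered under the null law, and
\begin{equation}\label{lan}
\sum\E s_B^2\to\sigma^2<\infty,\qquad \sum\E s_B^4\to0,\qquad\sum\E r_B^2\to0 .
\end{equation}
Then its logarithm is $\sum s_B-\sigma^2/2+o_P(1)$. By Lyapunov's theorem and Le Cam's lemmas (van der Vaart, 1998, Chapter 6), $\sum s_B$ converges in law to $N(0,\sigma^2)$ under the null law and to $N(\sigma^2,\sigma^2)$ under the alternative. The best power at size $\alpha+o(1)$ tends to $\Phi(\sigma-u_\alpha)$.

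For a block of independent Poisson counts $X_1,\ldots,X_b$ with means $\lambda_i\ge1$, put $Z_i=(X_i-\lambda_i)/\sqrt{\lambda_i}$. Let $\widehat Z$ be the conditional expectation of $Z$ given the multiset $\{X_1,\ldots,X_b\}$.

\medskip
{\bf Lemma 5.1} (a) If $\lambda_1\to\infty$ and $(\lambda_1-\lambda_i)/\sqrt{\lambda_1}\to a(i-1)$, then $\Cov\widehat Z\to F_b(a)$.

(b) If $b$ is even and $|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\le w$ for all $i,j$, then $\Cov\widehat Z\le2P+Cw^2\Id$, with an absolute constant $C$.

\medskip
{\em Proof.} (a) The variables $\widetilde X_i=(X_i-\lambda_1)/\sqrt{\lambda_1}$ converge jointly in law to $\xi_i-a(i-1)$. Given the multiset, a permutation $\sigma$ has weight proportional to $\exp\sum_i\widetilde X_{\sigma(i)}\sqrt{\lambda_1}\log(\lambda_i/\lambda_1)$. The coefficients tend to $-a(i-1)$, which are those of the Gaussian model. Hence $\widehat Z$ converges in law to $\widehat\xi$. Its fourth moments are bounded, so the covariances converge.

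(b) We may assume $w\le1$. Let $f=Z_i-Z_j$, and let $f'$ be its value when $X_i$ and $X_j$ are interchanged. Then
\[
\E(f\mid\{X_i,X_j\})=\frac{f+f'}2+\frac{f-f'}2\tanh\Big(\frac{X_i-X_j}2\log\frac{\lambda_i}{\lambda_j}\Big).
\]
The absolute values of the two terms are at most $Cw(1+(X_i+X_j)/\lambda_i)$ and $Cw(X_i-X_j)^2/\lambda_i$. So this conditional expectation has $L^2$ norm at most $Cw$.

For $g\in\mathbb R^b$ and a perfect matching $\sigma$ of the block, $\langle g-g\circ\sigma,Z\rangle$ is the sum of $(g_i-g_j)(Z_i-Z_j)$ over the matched pairs. Conditioning first on the unordered pairs, which are independent, gives $\|\langle g-g\circ\sigma,\widehat Z\rangle\|_2\le Cw|g|$. The average of $g-g\circ\sigma$ over all matchings is $\frac b{b-1}(g-Pg)$. Therefore $\|\langle g,\widehat Z\rangle\|_2\le|Pg|+Cw|g|$. $\Box$

\medskip
{\em Proof of Theorem 2.1}

By Jensen's inequality, $F_{b+b'}\le F_b\oplus F_{b'}$. So $\tr F_b^2$ is subadditive, and the limit exists and equals the infimum. By Lemma 5.1, $F_b(a)\le2P+C(ab)^2\Id$ for even $b$. Hence $\tau(a)\le C(1/b+a^4b^4)$, and for $a\le1$ we take $b$ of order $a^{-4/5}$.

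Let $\widetilde\xi_j$ be the $j$-th largest point plus $aj$. It equals $\xi_j$ unless $|\xi_i-\xi_j|\ge a|i-j|$ for some $i\ne j$. The probability of this tends to 0 as $a\to\infty$, uniformly in $j$ and $b$. Sorting is a contraction, so $\sum\widetilde\xi_j^4\le\sum\xi_j^4$. By the Cauchy--Schwarz inequality,
\[
1-b^{-1}\tr F_b(a)=b^{-1}\E|\xi-\widehat\xi|^2\le b^{-1}\E|\xi-\widetilde\xi|^2\to0
\]
uniformly in $b$. Finally, $b^{-1}\tr F_b^2\ge(b^{-1}\tr F_b)^2$. $\Box$

\medskip
Let $F$ be the direct sum of the matrices $F_b(a_i)$ over the critical blocks. By (\ref{zipf}), $a_i\sim(\sqrt c/\theta)(i/d)^{-1/\gamma}$ as $i\to\infty$. So $d^{-1}\tr F^2$ is a Riemann sum for a truncation of the first integral in (\ref{J}), with $b^{-1}\tr F_b^2$ in place of $\tau$. The single blocks and the terms $A^{-2}\Id$ add at most $4d/A$ to $\tr Q^2$. There are at most $2^{-j/5}d$ crowded blocks with a given $j$, and each adds at most $6A^{1/10}$. Consequently, for every $\varepsilon>0$,
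\begin{equation}\label{trace}
(J-\varepsilon)d\le\tr F^2\le\tr Q^2\le(J+\varepsilon)d
\end{equation}
if $A$, then $b$, and then $n$ are taken large enough.

\subsection*{Rare words}

Call $p$ {\em regular} if
\[
\sup_i|\sqrt{Np_i}-\sqrt{Nq_i}|\le3\ell,\qquad\sum_i\min(1,Np_i)\le4\ell N^\theta .
\]
In this subsection $p$ is regular and $i>I$. Put $x_i=mq_i$, $x_i'=mp_i$ and $t=n/m=\ell^{-9}$. Then $|\sqrt{x_i'}-\sqrt{x_i}|\le1$. Define
\[
G_k=\sum_{i>I}\big(\Prob(\Poi(x_i')\ge k)-\Prob(\Poi(x_i)\ge k)\big),\qquad D^2=\sum_{k\ge1}G_k^2(k/m)^\theta .
\]
By (\ref{zipf}), $\sqrt{x_{I+1}}\le d\ell^{-20}$, and for $1\le s\le\sqrt{x_{I+1}}-1$,
\begin{equation}\label{count}
\#\{i>I:\ s<\sqrt{x_i}\le s+1\}\asymp m^\theta s^{-1-2\theta}\ge\ell .
\end{equation}
The upper bound on this number holds for all $s\ge1$. Our aim is the following lemma.

\medskip
{\bf Lemma 5.2} If $p$ is regular and $D\le1$, then the laws under $p$ and $q$ of the spectrum of the words $i>I$ at time $n$ are at distance $o(1)$, uniformly in $p$.

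\medskip
We need three auxiliary statements. By Newton's identities, any $M$ complex numbers are the first $M$ power sums of a unique multiset of $M$ points. If the numbers are real, this multiset is closed under conjugation.

\medskip
{\bf Lemma 5.3} If $|\sum_{i\le M}z_i^k|\le2M$ for $1\le k\le M$, then $|z_i|\le32$ for all $i$.

\medskip
{\em Proof.} The polynomial $\prod(1-z_i\zeta)$ is the Taylor polynomial $E_M$ of degree $M$ of $E(\zeta)=\exp(-\sum_{k\le M}\zeta^k\sum_iz_i^k/k)$. For $|\zeta|\le1/2$ we have $4^{-M}\le|E|\le4^M$. By Cauchy's estimates, $|E-E_M|\le4^{-M}/15$ for $|\zeta|\le1/32$. So $E_M$ has no zeros there. $\Box$

\medskip
For complex $z$ define a complex measure of total mass 1 on the nonnegative integers by
\[
\kappa_z(k)=(1-n^{-2})\pi_k(tz)+\frac{n^{-2}}{(k+1)(k+2)} .
\]
For a finite multiset $\cZ$, let $\cL(\cZ)$ be the image of $\bigotimes_{z\in\cZ}\kappa_z$ under the map from counts to their spectrum. Clearly $\cL(\cZ\cup\cZ')=\cL(\cZ)*\cL(\cZ')$.

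\medskip
{\bf Lemma 5.4} Let $\ell^4\le s\le\sqrt m$ and $\rho=40\ell^{3/2}s$. Let $\cZ$ and $\cZ'$ be multisets of $M$ points in the disc $|z-s^2|\le\rho$, both closed under conjugation. Put
\[
\epsilon=\max_{1\le k\le M}\Big|\sum_{z\in\cZ'}\Big(\frac{z-s^2}\rho\Big)^k-\sum_{z\in\cZ}\Big(\frac{z-s^2}\rho\Big)^k\Big| .
\]
Then $\cL(\cZ)$ and $\cL(\cZ')$ are probability measures, and their Hellinger affinity is at least $1-4\epsilon^2/M$.

\medskip
{\em Proof.} We first show that
\begin{equation}\label{close}
|\kappa_z(k)/\kappa_{s^2}(k)-1|\le1/6\quad\mbox{for all $k$ and }|z-s^2|\le64\rho .
\end{equation}
Put $\lambda=ts^2\le n$, $\zeta=tz-\lambda$ and $\sigma=|\sqrt k-\sqrt\lambda|$. Both $|\zeta|/\lambda$ and $|\zeta|/\sqrt\lambda$ are at most $\ell^{-2}$. Since $|k-\lambda|\le\sigma^2+2\sigma\sqrt\lambda$ and $k\le2\sigma^2+2\lambda$,
\[
\Big|\log\frac{\pi_k(tz)}{\pi_k(\lambda)}\Big|\le\frac{|k-\lambda|\,|\zeta|}\lambda+\frac{k|\zeta|^2}{\lambda^2}\le\frac{C(1+\sigma^2)}{\ell^2}.
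\]
This proves (\ref{close}) when $\sigma^2\le20\ell$. Otherwise both Poisson terms are at most $e^{-\sigma^2/2}$ in absolute value. This is uniformly $o(n^{-2}(k+2)^{-2})$, and (\ref{close}) holds again.

The symmetrization of $\bigotimes\kappa_{z_i}$ gives the point $(k_1,\ldots,k_M)$ the mass
\[
\Pi_\cZ=\frac1{M!}\,{\rm per}\Big(\frac{\kappa_{z_i}(k_j)}{\kappa_{s^2}(k_j)}\Big)_{i,j}\ \prod_j\kappa_{s^2}(k_j).
\]
Barvinok (2016) proved that the permanent of a complex square matrix is nonzero if all its entries are within $0.195$ of 1. So $\Pi_\cZ=e^{\Psi}\prod_j\kappa_{s^2}(k_j)$, where $\Psi(z_1,\ldots,z_M)$ is symmetric and holomorphic on the polydisc of radius $64\rho$ and vanishes at its center. By (\ref{close}), ${\rm Re}\,\Psi\le M/6$. The Borel--Carath\'eodory inequality on complex lines through the center gives $|\Psi|\le M$ on the polydisc of radius $32\rho$. Also $\Psi(\bar z)=\overline{\Psi(z)}$. Hence $\Psi$ is real, and $\Pi_\cZ$ is a probability measure, whenever $\cZ$ is closed under conjugation.

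The bound on the affinity is trivial unless $0<\epsilon\le M/2$. For complex $\eta$, let $\cZ(\eta)$ be the multiset whose first $M$ power sums are $1-\eta$ times those of $\cZ$ plus $\eta$ times those of $\cZ'$. By Lemma 5.3 it lies within $32\rho$ of $s^2$ for $|\eta|\le M/\epsilon$. A symmetric holomorphic function of the roots of a monic polynomial is holomorphic in its coefficients. So $\psi(\eta)=\Psi(\cZ(\eta))$ is holomorphic and bounded by $M$ in this disc, and it is real for real $\eta$. By Cauchy's estimate, $|\psi''|\le8\epsilon^2/M$ on $[0,1]$. Therefore
\[
\sqrt{\Pi_\cZ\Pi_{\cZ'}}\ge e^{-\epsilon^2/M}\,\Pi_{\cZ(1/2)}
\]
at every point. Sum over $(k_1,\ldots,k_M)$, and note that passing to the spectrum cannot decrease the affinity. $\Box$

\medskip
For nonnegative coefficients, bounds like the next one are due to Roos (1999). The method of proof is that of Zacharovas and Hwang (2010).

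\medskip
{\bf Lemma 5.5} Let a probability law have generating function $\prod_i(1+\sum_{k\ge1}a_{ik}(y_k-1))$, where the $a_{ik}$ are complex and absolutely summable. Suppose that $\mu_k=\sum_ia_{ik}>0$ and $\eta=\sum_{i,k}|a_{ik}|^2/\mu_k\le1/2$. Then this law is within $\sqrt\eta$ of $\bigotimes_k\Poi(\mu_k)$.

\medskip
{\em Proof.} It suffices to consider finitely many coordinates $k$. Put $\zeta_k=\sqrt{\mu_k}(y_k-1)$ and $w_i=\sum_ka_{ik}\zeta_k/\sqrt{\mu_k}$. The ratio of the two generating functions is $\prod_i(1+w_i)e^{-w_i}$. By (\ref{charlier}), the monomial $\zeta_k^j$ corresponds to the density $H_j$, of squared norm $j!$. So the second moment of the likelihood ratio equals $\E|\prod_i(1+w_i)e^{-w_i}|^2$, where the $\zeta_k$ are independent standard complex normal variables. Since $|(1+w)e^{-w}|^2\le e^{|w|^2}$, this is at most $\E\exp\sum|w_i|^2$. The exponent is a nonnegative Hermitian form of trace $\eta$, so the expectation is at most $(1-\eta)^{-1}$. $\Box$

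\medskip
{\em Proof of Lemma 5.2.} We pass from $(x_i)$ to $(x_i')$ in two stages, each of which acts on disjoint groups of words.

{\em Step 1: localization.} Define linear functionals by $\Lambda_yx^k=y(y-1)\cdots(y-k+1)$, $y=0,1,\ldots$. Then $\E\Lambda_{\Poi(x)}\phi=\phi(x)$ and $\Lambda_{y+1}\phi-\Lambda_y\phi=\Lambda_y\phi'$. Put $g_i(y)=\Prob(\Poi(x_i')>y)-\Prob(\Poi(x_i)>y)$. Summation by parts gives
\begin{equation}\label{parts}
\phi(x_i')-\phi(x_i)=\sum_{y\ge0}g_i(y)\Lambda_y\phi' .
\end{equation}
The sign of $g_i(y)$ does not depend on $y$. Also $\sum_y|g_i(y)|=|x_i'-x_i|$ and $\sum_ig_i(y)=G_{y+1}$.

Call a pair $(i,y)$ {\em far} if $\sigma=|\sqrt y-\sqrt{x_i}|\ge\ell/2$. For a far pair, (\ref{tail}) gives $|g_i(y)|\le(x_i+x_i')e^{-\sigma^2/2}$. Hence
\begin{equation}\label{far}
\sum_{(i,y)\ {\rm far}}|g_i(y)|(4\sigma)^{2\ell+1}\le e^{-\ell^2/20}.
\end{equation}

Let $s_j=s_0+j\ell$, where $s_0\in[\ell^4,\ell^4+\ell)$ is chosen so that $\sqrt{x_{I+1}}=s_{j^*}$ for some $j^*$. Define $\cC_0=\{i:\sqrt{x_i}\le s_0\}$, $\cY_0=\{y:\sqrt y\le s_0+\ell/2\}$, and for $j\ge1$
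\[
\cC_j=\{i:\ s_{j-1}<\sqrt{x_i}\le s_j\},\qquad\cY_j=\{y:\ -\ell/2<\sqrt y-s_j\le\ell/2\}.
\]
If $y\in\cY_j$ and $(i,y)$ is not far, then $i\in\cC_j\cup\cC_{j+1}$. By (\ref{count}), $|\cC_j|\asymp\ell m^\theta s_j^{-1-2\theta}$ and $|\cC_j|>\ell$ for $1\le j\le j^*$. These sets contain at most $n$ ranks in total.

Since $\Lambda_ye^{\zeta x}=(1+\zeta)^y$, we have $|\Lambda_ye^{\zeta(x-s^2)}|\le\exp(|\zeta||y-s^2|+y|\zeta|^2/2)$. Cauchy's estimate on the circle $|\zeta|=k/(|y-s^2|+\sqrt{ky})$ gives
\[
|\Lambda_y(x-s^2)^k|\le\big(e|y-s^2|+e\sqrt{ky}\big)^k .
\]
Put $\rho_j=40\ell s_j$, and let $\phi(x)=((x-s_j^2)/\rho)^k$ with $\rho\ge\rho_j$ and $1\le k\le\ell$. It follows that
\begin{equation}\label{lam}
|\Lambda_y\phi'|\le1/\rho\quad\mbox{if }|\sqrt y-s_j|\le2\ell ,
\end{equation}
and $|\Lambda_y\phi'|\le\ell(1+|\sqrt y-s_j|)^{2\ell}$ for all $y$. By (\ref{far}), the terms $g_i(y)\Lambda_y\phi'$ over all far pairs with $i\in\cC_j\cup\cC_{j+1}$ or $y\in\cY_j$ have absolute sum $O(n^{-2})$.

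{\em Step 2: the intermediate law.} Let $\cX_j$ and $\cX_j'$ be the multisets of the $x_i$ and of the $x_i'$, $i\in\cC_j$. Let $\cY$ be the union of the $\cY_j$ with even $j$. For $1\le j\le j^*$ define a multiset $\cX_j^*$ of $|\cC_j|$ complex points as follows. For $\phi=((x-s_j^2)/\rho_j)^k$ we require
\begin{equation}\label{star}
\sum_{z\in\cX_j^*}\phi(z)=\sum_{i\in\cC_j}\Big(\phi(x_i)+\sum_{y\in\cY}g_i(y)\Lambda_y\phi'\Big)
\end{equation}
if $k\le\ell$, and we require the left side to vanish if $\ell<k\le|\cC_j|$. Then (\ref{star}) holds for all polynomials of degree at most $\ell$. By (\ref{lam}), the prescribed power sums are at most $2|\cC_j|$ in absolute value. So $\cX_j^*$ lies within $32\rho_j$ of $s_j^2$, and $\cL(\cX_j^*)$ is a probability measure by Lemma 5.4. For $j>j^*$ all the multisets are empty.

For the infinite multisets $\cX_0$ and $\cX_0'$, define $\cL$ with $\pi_k(tx)$ in place of $\kappa_x(k)$. The two laws in the lemma are within $1/n$ of the first and the third of the convolutions
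\begin{gather*}
\cL(\cX_0)*\cL(\cX_1)*\cL(\cX_2)*\cdots,\\
\cL(\cX_0')*\cL(\cX_1^*)*\cL(\cX_2^*)*\cdots,\\
\cL(\cX_0')*\cL(\cX_1')*\cL(\cX_2')*\cdots .
\end{gather*}
We compare the first with the second by grouping the factors $j$ and $j+1$ for even $j$. We compare the second with the third by grouping them for odd $j$.

{\em Step 3: the groups with $j\ge1$.} Apply Lemma 5.4 with $s=s_j$, $\rho=\sqrt\ell\rho_j$ and $M=|\cC_j|+|\cC_{j+1}|$. All the points lie within $40\rho_j$ of $s_j^2$. So the normalized power sums with $k>\ell$ are at most $n(40/\sqrt\ell)^\ell=O(n^{-2})$. For $k\le\ell$, by (\ref{parts}), (\ref{star}) and Step 1, their difference is $\sum_{y\in\cY_j}G_{y+1}\Lambda_y\phi'+O(n^{-2})$, for both even and odd $j$.

Let $D_j^2$ be the part of $D^2$ with $k-1\in\cY_j$. By (\ref{lam}) and the Cauchy--Schwarz inequality,
\[
\frac{\epsilon^2}M\le\frac{C\ell s_j(m/s_j^2)^\theta D_j^2}{\rho^2M}+O(n^{-4})\le\frac{CD_j^2}{\ell^3}+O(n^{-4}).
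\]
The sum over $j$ tends to 0. Affinities multiply over independent groups, so these groups together contribute $o(1)$ to the distance.

{\em Step 4: the group with $j=0$.} It remains to compare $\cL(\cX_0)*\cL(\cX_1)$ with $\cL(\cX_0')*\cL(\cX_1^*)$. Apply Lemma 5.5 to the numbers of words that occur exactly $k$ times. All the points satisfy $|tz|\le2/\ell$, and $\sum_i|a_{ik}|\le2\mu_k$ by (\ref{close}). So $\eta\le2\sum_k\sup_i|a_{ik}|\le C/\ell$. The two laws are thus within $o(1)$ of products of Poisson laws, with means $\mu_k$ and $\mu_k'$, say. It suffices to prove that $\sum_k(\sqrt{\mu_k'}-\sqrt{\mu_k})^2\to0$.

Take $\phi(x)=\pi_k(tx)$. Then $\Lambda_y\phi=\bin_y(k)=\binom ykt^k(1-t)^{y-k}$. The absolute values of the coefficients of $x^r$ in these functions sum over $k$ to at most $(2t)^r/r!$. For the monomial $x^r$ and $j=1$, each side of (\ref{star}) is at most $2n(2\ell^8)^r$ in absolute value, because all terms in (\ref{parts}) have the same sign. So (\ref{star}) holds for $\pi_k(tx)$ with errors whose sum over $k$ is at most $4n\sum_{r>\ell}(4/\ell)^r=o(1)$. Together with (\ref{parts}) and (\ref{far}), this gives
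\[
\mu_k'-\mu_k=v_k+e_k,\qquad v_k=\sum_{y-1\in\cY_0}G_y\big(\bin_y(k)-\bin_{y-1}(k)\big),\qquad\sum_k|e_k|\to0 .
\]
Let $f_y=\sum_{i\in\cC_0\cup\cC_1}\pi_y(x_i)$. Then $\sum_yf_y\bin_y(k)\le2\mu_k$. By (\ref{count}), $yf_y\ge(m/y)^\theta/C$ for $y-1\in\cY_0$. Moreover,
\[
\sum_{k\le y}\frac{(\bin_y(k)-\bin_{y-1}(k))^2}{\bin_y(k)}=\frac t{y(1-t)} .
\]
By the Cauchy--Schwarz inequality, $\sum_kv_k^2/\mu_k\le CtD^2\to0$. Finally,
\[
(\sqrt{\mu_k'}-\sqrt{\mu_k})^2\le4v_k^2/\mu_k+2|e_k|.\qquad\Box
\]

\subsection*{The upper bound}

{\em Proof of Theorem 3.1}

It is enough to argue along an arbitrary sequence of distributions $p$.

{\em Step 1: rule 1.} Let $Y_i$ be the count of the word of rank $i$. By (\ref{tail}), with probability tending to 1 we have $|\sqrt{Y_i}-\sqrt{Np_i}|\le\ell$ for all $i$. The same then holds for $Y_{(i)}$. The mean number of different words lies between $\frac12\sum\min(1,Np_i)$ and $\sum\min(1,Np_i)$, and the variance does not exceed the mean. So rule 1 rejects an irregular $p$ with probability tending to 1.

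If $p$ is as in (i), then $\sum(\sqrt{Np_i}-\sqrt{Nq_i})^2\le\ell^2$, and hence $\sum\min(1,Np_i)\le CN^\theta$. Such a $p$ is regular, and rule 1 rejects it with probability tending to 0.

From now on $p$ is regular. For $i\le I$ we have $\sqrt{Nq_i}-\sqrt{Nq_{i+1}}\ge\sqrt K\ell^{-C}>8\ell$. So with probability tending to 1 the $I$ most frequent words are the words $1,\ldots,I$ in this order. We may therefore compute $W$ and $U$ from the true ranks. For $i\le I$ put $h_i=\sqrt{n/q_i}\,(p_i-q_i)$. Then
\begin{equation}\label{small}
|h_i|\le C\ell/\sqrt K,\qquad|p_i/q_i-1|\le\ell^C/(d\sqrt K)=o(1/I).
\end{equation}

{\em Step 2: rule 2.} We have $V=\sqrt Kh+\zeta$, where the $\zeta_i$ are independent and centered. They have variances $1+o(1/I)$, fourth cumulants $o(1/I)$ and bounded eighth moments. So $\langle\zeta,Q\zeta\rangle$ has mean $\tr Q+o(1)$ and variance $(2+o(1))\tr Q^2\asymp d$. It is a sum of independent terms over blocks of size at most $\ell^C$. Their fourth moments sum to at most $d\ell^C$, so Lyapunov's theorem applies. The cross term $2\sqrt K\langle h,Q\zeta\rangle$ has variance at most $C_AK\langle h,Qh\rangle$. Hence
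\begin{equation}\label{W}
W=\Delta+W_0+o_P(1+\Delta),\qquad\Delta=\frac{K\langle h,Qh\rangle}{\sqrt{2\tr Q^2}},
\end{equation}
where $W_0$ converges in law to $N(0,1)$. In case (i), $K|h|^2\le\ell^2$, so $\Delta\to0$.

{\em Step 3: rule 3.} The vectors $T^{(s)}$ are independent and identically distributed. Their mean has norm $D$. Let $\Sigma$ be their covariance operator.

We have $\sum_{x_i'\le4}x_i'\le Cm^\theta$. Indeed, if $Nq_i\ge\ell^2$ then $x_i'\le16x_i$, and $\sum_{x_i\le9}x_i\le Cm^\theta$. The other terms have $Np_i\le16\ell^2$, so their sum is at most $64\ell^3mN^{\theta-1}=o(m^\theta)$. Applying (\ref{tail}) and (\ref{count}) to the words with $x_i'>4$, we obtain
\[
\sum_{i>I}\pi_k(x_i')\le Cm^\theta k^{-1-\theta},\qquad\Var R_k^{(s)}\le Cm^\theta k^{-1/2-\theta}.
\]
For $k>4x_{I+1}$ the variance is also at most $2me^{-k/5}$. Therefore $\tr\Sigma\le C\sqrt{x_{I+1}}\le Cd\ell^{-20}$.

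For $Y$ Poisson with mean $x$, the Poincar\'e inequality states that $\Var f(Y)\le x\E(f(Y+1)-f(Y))^2$. Summing it over the words gives $\|\Sigma\|\le\sup_k(k/m)^\theta k\sum_{i>I}\pi_k(x_i')\le C$. Since $\nu\asymp\sqrt d\,\ell^{-9}$,
\[
\E U=D^2,\qquad\Var U\le\frac{4\|\Sigma\|D^2}\nu+\frac{2\|\Sigma\|\tr\Sigma}{\nu(\nu-1)}=o(1+D^2).
\]
So rule 3 rejects with probability tending to 1 when $D>1$.

In case (i), the likelihood ratio of $p$ to $q$ on one interval has variance at most $e^{\ell^2m/N}-1=o(1)$. Under $q$ the mean of $T^{(s)}$ is zero and $\|\Sigma\|\le C$. The Cauchy--Schwarz inequality gives $D\to0$, and so $U\to0$ in probability. This completes the proof of (i).

{\em Step 4: the alternatives.} Fix $0<r<u$. We claim that, if $A$ is large enough, a regular $p$ with $D\le1$ and $\langle h,Qh\rangle\le r^2$ does not belong to $\cA_n$ for large $n$. The spectrum at time $n$ is a function of the multisets of counts in the blocks and of the spectrum of the words $i>I$. These are independent, and we bound the power of any test based on them.

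The words $i>I$ change the power by $o(1)$, by Lemma 5.2.

For the crowded blocks consider the path $q+s(p-q)$, $0\le s\le1$. By (\ref{small}), the score of the multiset of a block $B$ is $\langle g,\widehat Z\rangle$ with $|g-h_B|\le|h_B|/I$. Since $1/\gamma>3/2$, Lemma 5.1(b) applies with $w=C2^{6j/5-3j/2}=C2^{-3j/10}$. So the total Fisher information along the path is at most $CA^{-1/20}\langle h,Qh\rangle$. The distance between the endpoints is at most the integral of its square root. Hence the crowded blocks change the power by at most $CA^{-1/40}$.

On the single and critical blocks, $\sum h_i^2\le A^2r^2$ and $\max|h_i|\to0$. By (\ref{charlier}), the likelihood ratio of the multiset of such a block is $1+\langle h_B,\widehat Z_B\rangle+r_B$ with $\E r_B^2\le|h_B|^4$. By Lemma 5.1(a), $\Cov\widehat Z_B\le Q_B$ for large $n$. So (\ref{lan}) holds along subsequences, with $\sigma\le r$.

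Altogether, the power at size $\alpha+o(1)$ is at most $\Phi(r-u_\alpha)+CA^{-1/40}+o(1)$. For large $A$ this stays below $\Phi(u-u_\alpha)=1-\beta$, which proves the claim.

Thus every $p\in\cA_n$ is irregular, or has $D>1$, or has $\langle h,Qh\rangle>r^2$. In the first two cases the power tends to 1. In the third case, (\ref{trace}) and (\ref{W}) show that it is at least $\Phi(\omega r^2/\sqrt{2(J+\varepsilon)}-u_\alpha)-o(1)$. Since $r<u$ and $\varepsilon>0$ are arbitrary, (ii) follows. $\Box$

\subsection*{The lower bound}

In Step 4 we revealed which counts belong to which block. We now show that this gives almost no extra information. Let $X_i$ be the counts at time $n$ under $q$. For $i$ in a critical block, let $\widehat Z_i$ be defined by that block, and let $\overline Z_i$ be the conditional expectation of $Z_i$ given the spectrum of the whole text.

\medskip
{\bf Lemma 5.6} For fixed $A$, with the sum taken over the critical blocks,
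\[
\lim_{b\to\infty}\limsup_{n\to\infty}\frac1d\sum_i\E(\widehat Z_i-\overline Z_i)^2=0 .
\]

The proof exchanges two copies, as in van den Berg (1993), between cut points of the kind used by Biskup and Richthammer (2015).

\medskip
{\em Proof.} Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given the spectrum. Call $k$ a {\em match} if $\{X_1,\ldots,X_k\}=\{X_1',\ldots,X_k'\}$ as multisets. For $i$ in a block $B$, let $\mathcal E_i$ be the event that there are matches $k<i\le k'$ with $(k,k']\subset B$.

On $\mathcal E_i$, exchange $X$ and $X'$ between the nearest such matches. This is an involution. It preserves the joint law, the set of matches, the counts outside $B$ and the two multisets of counts in $B$. It changes the sign of $Z_i-Z_i'$. Now $\widehat Z_i-\widehat Z_i'$ is the conditional expectation of $Z_i-Z_i'$ given the counts outside $B$ and the two multisets. So $\mathcal E_i$ contributes nothing to it, and
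\[
2\E(\widehat Z_i-\overline Z_i)^2=\E(\widehat Z_i-\widehat Z_i')^2\le\E\big[(Z_i-Z_i')^2;\ \mathcal E_i^c\big]\le C\sqrt{\Prob(\mathcal E_i^c)} .
\]
The ranks within $\sqrt b$ of the ends of blocks form a vanishing fraction of all ranks. It remains to show that $L$ consecutive critical ranks contain a match with probability close to 1, when $L$ and then $n$ are large.

Take $[L/2w]$ disjoint windows $(k-w,k+w]$ among these ranks, with $w\ge3$ fixed. Call a window {\em good} for $X$ if the first $k$ counts become the $k$ largest when the counts in the window are put in decreasing order. Let $y_i=\sqrt{nq_i}$ and $s=y_k-y_{k+1}$. The gaps $y_i-y_{i+1}$ are $s(1+o(1))$ for $|i-k|\le w$. So the window is good if
\[
|\sqrt{X_i}-y_i|\le\tfrac14\max(ws,|y_i-y_k|)\quad\mbox{for all }i .
\]
The gaps are at least $1/C_A$ for $i\le2Ad$, and $y_k-y_i\ge d/C_A$ for $i>2Ad$. By (\ref{tail}), the displayed condition fails with probability at most $\delta_w+o(1)$, where $\delta_w\to0$ as $w\to\infty$. By Markov's inequality, with probability at least $1-4\delta_w-o(1)$, at least half of the windows are good for both copies.

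Condition on the multisets in the windows and on the counts outside them, for both copies. This determines which windows are good. The arrangements inside the windows are now independent. The decreasing arrangement is the most likely one, because $q$ decreases, so it has probability at least $1/(2w)!$. If both copies are decreasing in a window that is good for both, its midpoint is a match. Hence the probability of no match is at most
\[
4\delta_w+\big(1-((2w)!)^{-2}\big)^{[L/2w]/2}+o(1).
\]
Let $n\to\infty$, then $L\to\infty$, and then $w\to\infty$. $\Box$

\medskip
{\em Proof of Theorem 3.2}

Fix $r\in(u,2u)$ and $\varepsilon\in(0,J/2)$, and take $A$ so large that (\ref{trace}) holds for large $b$. Let $\chi$ be a vector of independent symmetric signs indexed by the critical ranks. Put
\[
h=\frac{rF^{1/2}\chi}{\sqrt{\tr F^2}},\qquad\widetilde p_i=q_i+h_i\sqrt{q_i/n},
\]
with $h_i=0$ at the other ranks. Then $|h|^2\le CA$ and $|h_B|^2\le Cb/d$. The critical ranks have total probability $o(1)$, so $\sum\widetilde p_i=1+o(n^{-1/2})$. Let $p$ be the normalized and ordered version of $\widetilde p$.

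We first show that $p\in\cA_n$ for most $\chi$. As explained in Section 3, we use Poisson time $n-n^{2/3}$ and still denote it by $n$. Put $S=\langle h,\widehat Z\rangle$ and $\overline S=\langle h,\overline Z\rangle$. The second statistic is a function of the spectrum. Fix $\delta>0$. The covariance of $h$ is at most $(C/d)\Id$, and $\langle h,Fh\rangle\to r^2$ in probability by Chebyshev's inequality. By Lemma 5.6, for large $b$ there is a set of sign vectors of probability at least $1-\delta$ on which, uniformly,
\begin{equation}\label{good}
\langle h,Fh\rangle=r^2+o(1),\qquad\E_q(S-\overline S)^2\le\delta .
\end{equation}

For these signs, (\ref{lan}) holds for the multisets of the critical blocks with $\sigma=r$, as in Step 4 above. So $S$ converges in law to $N(0,r^2)$ under $q$ and to $N(r^2,r^2)$ under the intensities $\widetilde p$. The event $|S-\overline S|>\delta^{1/4}$ has probability at most $\delta^{1/2}$ under $q$. By the Cauchy--Schwarz inequality, it has probability at most $e^{CA}\delta^{1/4}$ under $\widetilde p$.

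Choose $u'\in(u_\alpha,r-u_\beta)$. For small $\delta$, the test $\overline S>ru'$ has limiting size less than $\alpha$ and limiting power greater than $1-\beta$. Replacing $\widetilde p$ by $p$ changes only the law of the length of the text, and by $o(1)$. Hence $p\in\cA_n$ for large $n$ whenever (\ref{good}) holds.

Now take any test of size $\alpha$ on $N$ words. Under $q$ and under each $\widetilde p$, the text at time $N(1+n^{-1/3})$ has at least $N$ words with probability tending to 1. So we may bound the power in the Poisson model, with $K\sim\omega\sqrt d$ as before, and we may reveal the ranks.

The likelihood ratio averaged over $\chi$ is a product over the critical blocks. Expand each factor by (\ref{charlier}) with $g=\sqrt Kh_B$, so that $|g|^2=O(d^{-1/2})$. The part of degree 1 vanishes after averaging. The part $s_B$ of degree 2 has $\E s_B^4=O(d^{-2})$, and the remainder has $\E r_B^2=O(d^{-3/2})$. There are $O(d)$ blocks, and
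\[
\sum_B\E s_B^2=\frac{K^2}2\tr(\Cov h)^2=\frac{K^2r^4}{2\tr F^2}\le\frac{\omega^2r^4}{2(J-\varepsilon)}+o(1).
\]
By (\ref{lan}), the power averaged over $\chi$ is at most $\Phi(\omega r^2/\sqrt{2(J-\varepsilon)}-u_\alpha)+o(1)$. The smallest power on $\cA_n$ exceeds this by at most $\delta$. Let $\delta\to0$, $\varepsilon\to0$ and $r\to u$. $\Box$

\subsection*{Unknown parameters}

{\em Proof of Theorem 4.1}

We have $\log(q_i^\vartheta/q_{i+1}^\vartheta)=f(i+v)/\theta$ with $f(x)=\int_0^1(x+y)^{-1}dy$. Since $(\log f)''>0$, the ratio $f(1+v)/f(2+v)$ has a nonvanishing derivative. So the map $\vartheta\mapsto(q_1^\vartheta,q_2^\vartheta,q_3^\vartheta)$ is bi-Lipschitz on $\Theta$. In a text of length $L$, the ordered relative frequencies are within $O_P(L^{-1/2})$ of $(p_i)$, uniformly in $p$. Thus $|\widehat\vartheta-\vartheta|^2=O_P(N^{-1}\log N)$ under $q^\vartheta$, uniformly on $\Theta$. For close $\vartheta$ and $\vartheta'$,
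\begin{equation}\label{par}
(q_i^{\vartheta'}-q_i^\vartheta)^2/q_i^\vartheta\le w_i|\vartheta'-\vartheta|^2
\end{equation}
with a fixed summable sequence $(w_i)$, because $|\nabla_\vartheta\log q_i^\vartheta|\le C\log(2i)$.

Let $s<1$. Relation (\ref{zipf}) and the convergence of the integral in (\ref{J}) are uniform on $\Theta$, and so are all estimates in the proof of Theorem 3.1. Condition on $\widehat\vartheta$. Under the hypothesis, (\ref{par}) shows that the condition of Theorem 3.1(i) holds with probability tending to 1. So the size tends to $\alpha$. If $p\in\mathcal B_N(s)$, then Theorem 3.1(ii) applies for every value of $\widehat\vartheta$, with $\omega\ge\sqrt{2J}/(su)$. So the power is at least $\Phi(u/s-u_\alpha)-\varepsilon$, which exceeds $1-\beta$ for small $\varepsilon$. A slight increase of the threshold gives the first statement.

Let $s>1$. Fix $\vartheta\in\Theta$, and put $q=q^\vartheta$ and $n=[sn(\vartheta)]$. Then $\omega<\sqrt{2J}/u$. By the proof of Theorem 3.2, it suffices to check that the alternatives satisfying (\ref{good}) belong to $\cA_{n'}(q^{\vartheta'})$ for every $\vartheta'\in\Theta$, where $n'=[sn(\vartheta')]$.

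Suppose that $|\vartheta'-\vartheta|\ge M/\sqrt n$. If $|\vartheta'-\vartheta|\le1/\log N$ then $n'\asymp n$, and in all cases $n'\ge\sqrt N$. So $n'|\vartheta'-\vartheta|^2\ge M^2/C$. Since $p_i=q_i+o(n^{-1/2})$ for $i\le3$, the three largest counts give the required test if $M$ is a large constant.

Suppose that $|\vartheta'-\vartheta|<M/\sqrt n$. Then $n'=n+O(\sqrt n\log n)$, so $n'$ words suffice to compute $\overline S$ with probability tending to 1. By (\ref{par}), the laws of the critical counts under $q^{\vartheta'}$ and $q$ are at distance $o(1)$. So $S$ has the same limit under both. Also by (\ref{par}), the full likelihood ratio has second moment at most $e^{CM^2}$. Hence $|S-\overline S|>\delta^{1/4}$ has probability at most $e^{CM^2}\delta^{1/4}$ under $q^{\vartheta'}$. For small $\delta$, the test $\overline S>ru'$ therefore has size less than $\alpha$ under $q^{\vartheta'}$ as well. $\Box$

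\bigskip
\footnotesize

{\sc Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S.}, 2011. Competitive closeness testing. Proceedings of COLT, PMLR 19, 47--68.

{\sc Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., Suresh, A.}, 2012. Competitive classification and closeness testing. Proceedings of COLT, PMLR 23, 22.1--22.18.

{\sc Altmann, E. G., Gerlach, M.}, 2016. Statistical laws in linguistics. In: Creativity and Universality in Language, Springer.

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete distribution. Proc. Nat. Inst. Sci. India 26A, Supp. II, 67--75.

{\sc Balakrishnan, S., Wasserman, L.}, 2019. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. Ann. Statist. 47, 1893--1927.

{\sc Barvinok, A.}, 2016. Computing the permanent of (some) complex matrices. Found. Comput. Math. 16, 329--342 (Theorem 1.3 in arXiv:1405.1303).

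{\sc van den Berg, J.}, 1993. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. Comm. Math. Phys. 152, 161--166.

{\sc Biskup, M., Richthammer, T.}, 2015. Gibbs measures on permutations over one-dimensional discrete point sets. Ann. Appl. Probab. 25, 898--929.

{\sc Blanc, G., Canonne, C. L., Waingarten, E.}, 2025. Instance-optimal uniformity testing and tracking. arXiv:2508.02637.

{\sc Chebunin, M., Kovalevskii, A.}, 2016. Functional central limit theorems for certain statistics in an infinite urn scheme. Statist. Probab. Lett. 119, 344--348.

{\sc Chebunin, M., Kovalevskii, A.}, 2017. A statistical test for the Zipf's law by deviations from the Heaps' law. arXiv:1711.01083.

{\sc Dyer, J. S., Owen, A. B.}, 2012. Correct ordering in the Zipf--Poisson ensemble. J. Amer. Statist. Assoc. 107, 1510--1517.

{\sc Ebner, B., Hlubinka, D.}, 2025. A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.

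{\sc Han, Y., Jiao, J., Weissman, T.}, 2018. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. arXiv:1802.08405.

{\sc Han, Y., Niles-Weed, J.}, 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

{\sc Ingster, Yu. I., Suslina, I. A.}, 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

{\sc Roos, B.}, 1999. On the rate of multivariate Poisson convergence. J. Multivariate Anal. 69, 120--134.

{\sc van der Vaart, A. W.}, 1998. Asymptotic Statistics. Cambridge University Press.

{\sc Valiant, P.}, 2011. Testing symmetric properties of distributions. SIAM J. Comput. 40, 1927--1968.

{\sc Zacharovas, V., Hwang, H.-K.}, 2010. A Charlier--Parseval approach to Poisson approximation and its applications. Lithuanian Math. J. 50, 88--119.

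\end{document}
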